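\documentclass{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,enumitem,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathcal{R}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\head}[1]{\bigskip\noindent{\large\textbf{#1}}\par\medskip\noindent}
\allowdisplaybreaks
\numberwithin{equation}{section}
\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{Polynomial Mixing from Warm Starts of the Gibbs Sampler for some Sparse Bayesian Learning Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse Bayesian learning models give each regression coefficient its own prior variance, and their posteriors can be explored by a two block Gibbs sampler. In this article we prove that, with high probability, this sampler mixes in polynomially many iterations from a start near the LASSO estimate, even when the number of covariates $p$ far exceeds the sample size $n$. We assume normal errors with known variance, $k$ nonzero coefficients of at most polynomial size, and a restricted isometry constant of at most $c/\log p$ at a large multiple of $k$. For independent normal covariates, $n\ge Ck\log^3p$ suffices. No lower bound on the nonzero coefficients is needed. The result covers improper priors whose exponent is at a suitable polynomially small distance from that of Jeffreys' prior, as well as gamma and half Cauchy priors with a suitable polynomially small hyperparameter. For general warm starts, the order $1/\log p$ cannot be relaxed by more than a factor $\log\log p$.
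\end{abstract}

\end{frontmatter}

\sloppy
\section{Introduction}

In many regression problems the number of covariates, $p$, is much larger than the number of observations, $n$, and only a few covariates, say $k$, affect the response. The LASSO of \cite{tib} then gives an estimate that is accurate and quick to compute, but it does not describe the uncertainty in that estimate. Sparse Bayesian learning models, such as the relevance vector machine (RVM) of \cite{tip}, aim to provide a full posterior distribution. They give the $j^{th}$ coefficient a normal prior with its own precision $\lambda_j$, and give $\lambda_j$ a prior density proportional to $\lambda_j^{a-1}e^{-b\lambda_j}$.

The choice $a=b=0$, commonly called Jeffreys' prior, was used by \cite{tip} and \cite{fig}. \cite{dr} showed that it yields an improper posterior. They proved that $a\in(-1/2,0)$ is necessary for propriety when $b=0$, and they pointed to proper gamma and half Cauchy priors as valid alternatives. A valid posterior is of use only if it is also accurate and computable. It is therefore natural to ask whether any of these priors has all three properties when $p\gg n$.

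Accuracy is well understood for proper shrinkage priors \citep{song}. The difficulty lies in computation. The usual tool is a Gibbs sampler that alternates between the coefficients and the precisions, and the lack of a convergence rate for it led \cite{dr2} to replace the separate precisions by a single one. Geometric ergodicity has been proved for related samplers for mixed models \citep{rh} and for horseshoe type priors \citep{job,bis}. These results do not show that the number of iterations needed is polynomial in $n$ and $p$. A polynomial bound is available for the Bayesian LASSO \citep{lz}, where one can exploit log-concavity. The priors considered here are not log-concave, and their posteriors can have many modes.

More is known for spike and slab priors. \cite{ywj} proved rapid mixing of a Metropolis-Hastings chain on the space of models, when the influential coefficients exceed a threshold and the others are jointly negligible. \cite{atc} analyzed a Gibbs sampler from warm starts. Specially designed samplers were given by \cite{mw}, for $n$ at least proportional to $p$, and by \cite{kstz}, for $n$ of order $k^3$ up to logarithmic factors.

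In this article we prove a polynomial mixing bound for the usual Gibbs sampler under all three kinds of prior mentioned above, with hyperparameters that are suitable negative powers of $p$. We need a known error variance, sparse coefficients of at most polynomial size, a restricted isometry condition and a warm start. For example, let the covariates be independent normal variables with $Ck\log^3p\le n\le p$, and take $b=0$ and $a=-p^{-\kappa}/2$ for any fixed $\kappa>1$. This small change to Jeffreys' prior makes the posterior proper. With high probability the posterior concentrates at the rate $(k\log p)^{1/2}$, and the Gibbs sampler started near the LASSO estimate reaches any fixed accuracy in $O(p^{1+2\kappa}k\log p)$ iterations. The nonzero coefficients may all lie at the limit of detection, in which case the posterior does not single out one model. To our knowledge, this is the first polynomial mixing bound for this sampler with a heavy tailed sparsity prior when $p\gg n$.

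The proof builds on several known ideas. We bound the square of a Markov generator by examining two coordinates at a time, as in the Bochner method of \cite{bcdp} and the local to global argument of \cite{opp}. It is essential to keep the signs of the interactions, an idea that comes from the study of spin glasses. The criteria of \cite{bb} and \cite{ekz} for such models require the whole interaction matrix to have small norm, which is impossible here when $p>n$. We instead prove a two coordinate inequality for unbounded variables whose error is small for inactive coefficients, so that only sparse directions matter. It leads to a Poincar\'e inequality with a very small remainder, which we use in the manner of \cite{atc}.

Section 2 describes the model and the priors, and shows that the posterior is proper and concentrates. Section 3 contains the mixing bound, together with an example showing that its condition on the design is nearly sharp. Section 4 discusses the scope of the results. All proofs are in the Appendix.

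\section{Sparse Bayesian Learning Model and its Posterior}

Let $y\in\R^n$ be the response vector and let $X$ be an $n\times p$ matrix whose columns $X_1,\dots,X_p$ have been scaled to unit length. The columns may be covariates or, as in RVM, values of basis functions. The error variance is taken to be known, and $y$ is scaled so that it equals one. The model is
\begin{subequations}\label{eq:model}
\begin{align}
y|\beta&\sim N(X\beta,I),\\
\beta|\lambda&\sim N(0,D^{-1})~~\text{with}~D=diag(\lambda_1,\dots,\lambda_p),\\
\lambda_j&\sim\pi(\lambda_j)~~\text{independently for}~j=1,\dots,p,
\end{align}
\end{subequations}
where $\pi$ may be improper. Integrating out $\lambda_j$ gives each $\beta_j$ the prior density
$$g(u)\propto\int_0^\infty\lambda^{1/2}e^{-\lambda u^2/2}\pi(\lambda)\,d\lambda,$$
which is even and decreases in $|u|$. We assume that $g$ is integrable near zero and scale it so that $\int_{-1}^1g(u)du=1$. The posterior distribution $\Pi$ of $\beta$ has density proportional to $\exp\{-\|y-X\beta\|^2/2\}\prod_jg(\beta_j)$.

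Fix constants $\alpha>1$ and $A\ge1$, and put $s=p^{-\alpha}$. The prior may depend on $p$. We say that it satisfies condition (P) if the following hold for some $M\le p^A$.
\begin{enumerate}[label=(P\arabic*)]
\item $u^Ag(u)$ is nondecreasing for $u>0$.
\item $\int_{-u}^ug(t)dt\le Mug(u)$ for $0<u\le1$.
\item $\int_{-1}^1|u|g(u)du\le s$, and $g(u)\le su^{s-1}/2$ for $u\ge1$.
\end{enumerate}
Thus $g$ has heavy tails by (P1) and favors sparsity by (P3), while (P2) limits the concentration of $g$ near zero. The next proposition gives three examples.

\begin{prop}\label{prop1}
Fix $\kappa>1$. Each of the following priors satisfies (P) for all large $p$, with $\alpha$ and $A$ not depending on $p$.
\begin{enumerate}[label=(\roman*)]
\item The improper prior $\pi(\lambda_j)\propto\lambda_j^{a-1}$ with $a=-p^{-\kappa}/2$. Here $M=2p^\kappa$.
\item The gamma prior $\pi(\lambda_j)\propto\lambda_j^{a-1}e^{-b\lambda_j}$ with fixed $a>0$ and $b=p^{-\kappa}$, provided that $\kappa\min(a,1/2)>1$. Here $M=O(p^{a\kappa})$.
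\item The half Cauchy prior with scale $p^{-\kappa}$ on $\lambda_j^{-1/2}$, that is, the horseshoe prior with a fixed global scale. Here $M=O(p^\kappa)$.
\end{enumerate}
\end{prop}
\pf Given in the Appendix.\medskip

We use the following conditions on the data and on the design, where $1\le k\le q\le p$ are integers and $\delta>0$.
\begin{enumerate}
\item[(T)] $y=X\beta^*+e$ with $e\sim N(0,I)$, where the fixed vector $\beta^*$ has at most $k$ nonzero entries and $\|\beta^*\|_\infty\le p^A$.
\item[(D)] $(1-\delta)\|v\|^2\le\|Xv\|^2\le(1+\delta)\|v\|^2$ for every $v$ with at most $2q$ nonzero entries.
\end{enumerate}
Condition (D) is the restricted isometry property. From now on, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $A$ and may change from line to line. Probabilities in the theorems refer to $e$.

\begin{thm}\label{thm1}
Consider the model \eqref{eq:model} with a prior satisfying (P).
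\begin{enumerate}[label=(\roman*)]
\item If $p^{\alpha-1}\ge4$, the posterior is proper for every $X$ with unit columns and every $y$.
\item There are $c,C$ such that, if (T) and (D) hold and
\begin{equation}\label{eq:regime}
p\ge C,\qquad q\ge Ck,\qquad\delta\le c/\log p,
\end{equation}
then $\Pi(\|\beta-\beta^*\|^2>Ck\log p)\le p^{-ck}$ with probability at least $1-p^{-c}$.
\end{enumerate}
\end{thm}
\pf Given in the Appendix.\medskip

The squared error $k\log p$ is of the minimax order when $k\le p^{1-\epsilon}$ for a fixed $\epsilon>0$ \citep{rwy}. Part (ii) is of a familiar type \citep{csv,song}, apart from allowing improper priors. We include it to show that the posteriors sampled in the next section are statistically useful.

\section{Gibbs Sampler and its Mixing Time}

One iteration of the Gibbs sampler for \eqref{eq:model} draws $\lambda$ and then $\beta$ from
\begin{subequations}\label{eq:gibbs}
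\begin{align}
\pi(\lambda_j|\beta)&\propto\lambda_j^{1/2}e^{-\lambda_j\beta_j^2/2}\pi(\lambda_j)~~\text{independently for}~j=1,\dots,p,\\
\beta|\lambda,y&\sim N\big((X^TX+D)^{-1}X^Ty,\,(X^TX+D)^{-1}\big).
\end{align}
\end{subequations}
For the first two priors of Proposition \ref{prop1}, $\lambda_j$ is drawn from the gamma distribution with shape $a+1/2$ and rate $b+\beta_j^2/2$, where $b=0$ for the improper prior. Let $P$ be the transition kernel of the $\beta$ chain, so that $\mu P^t$ is the law of $\beta$ after $t$ iterations from the initial law $\mu$. All our initial laws have densities, so the chain almost surely avoids the points where some $\beta_j=0$.

An initial law can be built from any pilot estimate $\tilde\beta$. Replace by zero those entries of $\tilde\beta$ that are smaller than $(\log p)^{1/2}$ in absolute value, and call the result $\beta^0$. Then draw $\beta$ from the prior restricted to
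\begin{equation}\label{eq:box}
B(\beta^0)=\Big\{\beta:\|\beta-\beta^0\|_\infty\le1,~\sum_{j:\beta^0_j=0}|\beta_j|\le1\Big\}.
\end{equation}
We call this \emph{starting near} $\tilde\beta$. The draw is easy to make: independent coordinates from the truncated prior satisfy the second constraint with probability at least $1-ps$, by (P3). The following theorem is our main result.

\begin{thm}\label{thm2}
There are $c,C$ such that, under (P), (T), (D) and \eqref{eq:regime}, the following statements hold with probability at least $1-p^{-c}$.
\begin{enumerate}[label=(\roman*)]
\item For every initial law $\mu$ with $d\mu/d\Pi\le N$ and every $t\ge0$,
$$\|\mu P^t-\Pi\|_{TV}\le N\Big(\exp\Big\{-\frac{ct}{pM^2}\Big\}+p^{-cq}\Big).$$
\item Suppose the chain is started near a pilot with $\|\tilde\beta-\beta^*\|^2\le r\log p$, where $k\le r\le cq$. If $p^{-cq}\le\epsilon<1$, then $\|\mu P^t-\Pi\|_{TV}\le\epsilon$ for all
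$$t\ge CpM^2\{r\log p+\log(1/\epsilon)\}.$$
\item Every minimizer of $\|y-X\beta\|^2/2+4(\log p)^{1/2}\|\beta\|_1$ is such a pilot, with $r=576k$.
\end{enumerate}
\end{thm}
\pf Given in the Appendix.

\begin{rem}\label{rem1}
A matrix with independent $N(0,1/n)$ entries satisfies (D) with probability at least $1-2e^{-c\delta^2n}$ if $0<\delta<1$ and $n\ge C\delta^{-2}q\log p$ \citep[Theorem 9.2]{fr}. Scaling its columns to unit length replaces $\delta$ by at most $2\delta/(1-\delta)$. Hence Theorem \ref{thm2} applies to such designs when $Ck\log^3p\le n\le p$, with $q$ of order $n/\log^3p$. Any accuracy $\epsilon\ge\exp\{-cn/\log^2p\}$ is then allowed.
\end{rem}

The LASSO needs only a small fixed value of $\delta$, so the factor $1/\log p$ in \eqref{eq:regime} may look like a defect of the proof. The next theorem shows that Theorem \ref{thm2}(i) requires nearly all of it.

\begin{thm}\label{thm3}
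There are $c,C$ for which the following holds. Let the prior satisfy (P), let $p\ge C$ and $C/\log p\le\delta\le1/300$, and put $n=\lceil p^{3/4}\rceil$, $q=\lfloor p^{2/3}\rfloor$ and $k=\lfloor p^{1/2}\rfloor$. Then there exist $X$ and $\beta^*$ satisfying (D) and (T) such that, with probability at least $1-1/p$, some initial law with $d\mu/d\Pi\le p^k$ satisfies
$$\|\mu P^t-\Pi\|_{TV}\ge1/4\quad\text{for all}~t\le p^{\,c\delta\log p/\log\log p}.$$
\end{thm}
\pf Given in the Appendix.\medskip

Thus all initial laws with $d\mu/d\Pi\le p^k$ lead to polynomial mixing when $\delta\le c/\log p$, and this can fail once $\delta\log p/\log\log p\to\infty$. In the example, a small group of coefficients lies at the limit of detection. The posterior favors keeping the whole group or dropping the whole group, and the sampler rarely moves between these two choices.

\section{Conclusion and Discussion}

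The impropriety found by \cite{dr} can be removed while retaining both accuracy and polynomial time computation. Under the assumptions of Theorem \ref{thm2}, it is enough to move the exponent of Jeffreys' prior by $p^{-\kappa}/2$ into the interval allowed by their necessary condition. The separate precisions and the usual Gibbs sampler can both be kept.

Our assumptions leave several questions open. The error variance and the hyperparameters are fixed. The bound is for warm starts and stops at accuracy $p^{-cq}$, so it does not bound the spectral gap of the sampler. Condition (D) excludes kernel matrices whose basis functions overlap strongly. Finally, we count exact Gibbs iterations, and we do not claim that the power of $p$ is the best possible.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Condition (P) is in force, and $p$ is large unless stated otherwise. Let $G(d\beta)=\prod_jg(\beta_j)d\beta_j$ and $S(\beta)=\sum_j\min(1,|\beta_j|)$. The matrix $J=X^TX-I$ has zero diagonal. The maximal correlation of two random variables is the supremum of the correlation between a function of the first and a function of the second.

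\begin{defn}
For $z\in\R$, let $\nu_z$ be the probability law with density proportional to $g(u)e^{-(u-z)^2/2}$, and let $m(z)$ be its mean. Its variance is $m'(z)$.
\end{defn}

\begin{lemma}\label{lem1}
There is $V\in[9\log p,C\log p]$ such that $|m(z)-z|\le V^{1/2}$ and $m'(z)\le V$ for all $z$. The function
$$\omega(z)=\int\exp\Big\{\frac{(u-m(z))^2}{4V}\Big\}\nu_z(du)-1$$
satisfies $m'(z)/(4V)\le\omega(z)\le1$ for all $z$, and $\omega(z)\le Cse^{z^2/2}$ when $z^2\le V$.
\end{lemma}
\pf Let $w\ge1$. Since $g$ decreases in $|u|$, (P1) gives
\begin{equation}\label{eq:ratio}
g(u)\le g(w)(1+|u-w|)^A\quad\text{for}~|u|\ge1.
\end{equation}
Also $\int_{-1}^1g\le Mg(1)\le Mw^Ag(w)$ by (P2) and (P1). Therefore
\begin{equation}\label{eq:smooth}
\int g(u)e^{-(u-w)^2/8}du\le Mw^Ae^{-(w-1)^2/8}g(w)+Cg(w)\le CMg(w).
\end{equation}
By symmetry let $z\ge0$, and take $w=z+1$. Integrating over $[z,w]$ shows that $\int g(u)e^{-(u-z)^2/2}du\ge e^{-1/2}g(w)$. Since $(u-w)^2\le2(u-z)^2+2$, \eqref{eq:smooth} yields $\int e^{(u-z)^2/4}d\nu_z\le CM$. By Jensen's inequality, $\int(u-z)^2d\nu_z\le4\log(CM)\le C\log p$. This proves the first assertion.

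The second derivative of $t\mapsto\log\int e^{t(u-m(z))}d\nu_z$ is $m'(z+t)\le V$. Hence $\int e^{t(u-m(z))}d\nu_z\le e^{Vt^2/2}$. Averaging over $t\sim N(0,1/(2V))$ gives $1+\omega(z)\le\sqrt2$. The lower bound on $\omega$ follows from $e^x-1\ge x$.

By Jensen's inequality and $(u-u')^2\le2u^2+2u'^2$,
$$1+\omega(z)\le\iint e^{(u-u')^2/(4V)}d\nu_z\,d\nu_z\le\int e^{u^2/V}d\nu_z.$$
As $g$ is even, $\int g(u)e^{-u^2/2+zu}du\ge e^{-1/2}$. Thus
$$\omega(z)\le e^{1/2}\int(e^{u^2/V}-1)g(u)e^{-u^2/2+zu}du.$$
By (P3), the range $|u|\le1$ contributes at most $Cse^{|z|}$. Elsewhere $g\le s/2$, so the rest contributes at most $Cs\exp\{z^2/2+2z^2/V\}$. This gives the last assertion.

\begin{lemma}\label{lem2}
Let $(U,\lambda)$ have density proportional to $e^{-(u-z)^2/2}\lambda^{1/2}e^{-\lambda u^2/2}\pi(\lambda)$. For every $z$ and every bounded $f$,
$$\Var f(U)\le CM^2E\Var(f(U)|\lambda).$$
\end{lemma}
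\pf The best constant in this inequality is $1/(1-\rho^2)$, where $\rho$ is the maximal correlation of $U$ and $\lambda$. The law of $\lambda$ given $U$ depends only on $x=\log|U|$, so $\rho$ is also the maximal correlation of $x$ and $\lambda$. Hence $1-\rho^2$ is the spectral gap of the reversible kernel $K$ that draws $\lambda$ given $x$ and then $x$ given $\lambda$. We bound this gap by the usual combination of isoperimetry and overlap \citep{lov}.

Let $z\ge0$. The density of $|U|$ is $h(u)\propto g(u)\phi(u)$, where $\phi(u)=e^{-u^2/2}\cosh(zu)$. We claim that
\begin{equation}\label{eq:cheeger}
\min\Big\{\int_0^wh,\int_w^\infty h\Big\}\le CMwh(w)\quad\text{for all}~w>0.
\end{equation}
If $w\le1$, then $\phi(u)\le e^{1/2}\phi(w)$ for $0<u\le w$, and (P2) applies. If $w>1$, then $\phi(u)\le2\phi(w)e^{-(u-w)^2/2}$ whenever $0<u\le w\le z$ or $u\ge w\ge z$, and \eqref{eq:smooth} applies. This proves \eqref{eq:cheeger}.

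Let $Q$ be the law of $x$, with distribution function $F$ and median $x_0$. By \eqref{eq:cheeger}, $F'\ge\eta\min(F,1-F)$ with $\eta=c/M\le1$. So for Lipschitz $\psi$, Fubini's theorem gives
\begin{equation}\label{eq:iso}
\int|\psi-\psi(x_0)|dQ\le\int|\psi'|\min(F,1-F)dx\le\eta^{-1}\int|\psi'|dQ.
\end{equation}
For $0<u'\le u$ we have $\pi(\lambda|u')\ge\pi(\lambda|u)g(u)/g(u')\ge(u'/u)^A\pi(\lambda|u)$. Hence, with $\epsilon=e^{-A}/2$, the laws $K(x,\cdot)$ and $K(x',\cdot)$ are within total variation distance $1-2\epsilon$ when $|x-x'|\le1$.

Let $Q(B)\le1/2$. Put $B_1=\{x\in B:K(x,B^c)<\epsilon\}$ and $B_2=\{x\notin B:K(x,B)<\epsilon\}$, and let $B_3$ be the rest of the line. The sets $B_1$ and $B_2$ are at distance at least one. Applying \eqref{eq:iso} to $\psi=\min\{1,dist(\cdot,B_1)\}$ gives
$$Q(B_3)\ge\eta\min\{Q(B_1),Q(B_2)\}\ge\eta\{Q(B)-Q(B_3)\}.$$
By reversibility, $\int_BK(x,B^c)dQ\ge\epsilon Q(B_3)/2\ge\Phi Q(B)$ with $\Phi=\epsilon\eta/4$. By Cheeger's inequality \citep{ls}, such a bound for all these $B$ implies a spectral gap of at least $\Phi^2/8$.

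\begin{lemma}\label{lem3}
For $i=1,2$, let $\mu_i$ be the law of $U-m(z_i)$ when $U\sim\nu_{z_i}$. Let $(U_1,U_2)$ have density proportional to $e^{-\tau u_1u_2}$ with respect to $\mu_0=\mu_1\times\mu_2$, where $|\tau|V\le c$. For a bounded function $f$ of $(U_1,U_2)$, put
\begin{align*}
\phi_1&=f-E(f|U_2),&\theta_1&=E(\phi_1U_1|U_2),\\
\phi_2&=f-E(f|U_1),&\theta_2&=E(\phi_2U_2|U_1).
\end{align*}
Then
$$E(\phi_1\phi_2)\ge\tau E(\theta_1\theta_2)-C\tau^2V^2\{\omega(z_1)\omega(z_2)\}^{1/2}\|\phi_1\|_2\|\phi_2\|_2.$$
\end{lemma}
\pf Divide $U_1$ and $U_2$ by $V^{1/2}$ and multiply $\tau$ by $V$, so that we may argue as if $V=1$. Put $\eta=\{\omega(z_1)\omega(z_2)\}^{1/2}\le1$ and $\epsilon=\tau^2\eta$. Write $e^{-\tau u_1u_2}=1-\tau u_1u_2+R$, where
$$0\le R\le\tau^2u_1^2u_2^2\exp\{|\tau|(u_1^2+u_2^2)/2\}.$$
We may take $|\tau|\le1/8$. Since $u^4(1+u^2)e^{u^2/8}\le C(e^{u^2/4}-1)$, the functions $R$, $u_1R$ and $u_2R$ have norm $O(\epsilon)$ in $L^2(\mu_0)$. In particular the normalizing constant is $1+\int Rd\mu_0=1+O(\epsilon)\le2$. By Jensen's inequality, the density of $U_i$ with respect to $\mu_i$ is then at least $1/2$.

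Let $F_1(U_1)$ and $F_2(U_2)$ have variance at most one. Subtract constants so that $\int F_id\mu_i=0$. Then $\int F_i^2d\mu_i\le2$, and $b_i=\int F_i(u)u\,d\mu_i$ satisfies $b_i^2\le8\omega(z_i)$. The expansion of the density and the Cauchy-Schwarz inequality give
\begin{align*}
EF_i&=O(\epsilon),&E(F_iU_i)&=b_i+O(\epsilon),\\
EU_i&=O(\epsilon),&E(F_1F_2)&=-\tau b_1b_2+O(\epsilon).
\end{align*}
It follows that the maximal correlation $\rho$ of $U_1$ and $U_2$ satisfies $\rho\le C|\tau|\eta\le1/2$. By homogeneity it also follows that, for all square integrable $F_1$ and $F_2$,
\begin{equation}\label{eq:cov}
\Cov(F_1,F_2)=-\tau\Cov(F_1,U_1)\Cov(F_2,U_2)+O(\epsilon)\|F_1\|_2\|F_2\|_2.
\end{equation}

Since $\rho<1$, the additive functions form a closed subspace of $L^2$. Hence $f=Ef+f_0+f_1(U_1)+f_2(U_2)$, where $f_1$ and $f_2$ have mean zero and $E(f_0|U_1)=E(f_0|U_2)=0$. Let $T$ be conditional expectation given $U_1$, acting on mean zero functions of $U_2$. Its norm is $\rho$, and
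$$\phi_1=f_0+f_1-T^*f_1,\qquad\phi_2=f_0+f_2-Tf_2.$$
Take $F_i=E(\phi_i|U_i)$, so that $EF_i=0$ and $\|F_i\|_2\le\|\phi_i\|_2$. We have $f_2=F_2+T^*Tf_2$, and so $\|f_2\|_2\le2\|F_2\|_2$. As $\phi_1$ is orthogonal to functions of $U_2$,
$$E(\phi_1\phi_2)=\|f_0\|_2^2-E(F_1\,Tf_2)\ge-\Cov(F_1,F_2)-2\rho^3\|\phi_1\|_2\|\phi_2\|_2.$$
Now $\Cov(F_i,U_i)=E(\phi_iU_i)=E\theta_i$ and $\rho^3=O(\epsilon)$. So \eqref{eq:cov} gives
$$E(\phi_1\phi_2)\ge\tau E\theta_1E\theta_2-C\epsilon\|\phi_1\|_2\|\phi_2\|_2.$$
The conditional variance of each $U_i$ given the other is at most one by Lemma \ref{lem1}, so $\|\theta_i\|_2\le\|\phi_i\|_2$. Since $\theta_1$ is a function of $U_2$ and $\theta_2$ is a function of $U_1$, we have $|\tau\Cov(\theta_1,\theta_2)|\le|\tau|\rho\|\phi_1\|_2\|\phi_2\|_2$. As $|\tau|\rho=O(\epsilon)$, we may replace $E\theta_1E\theta_2$ by $E(\theta_1\theta_2)$.

\begin{lemma}\label{lem4}
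Assume only (P) and $H=p^{\alpha-1}/4\ge1$. Let $0\le\psi\le1$ be a function on $\R^p$ whose Lebesgue integral along every line parallel to a coordinate axis is at most $L$. Then $\int H^{S(\beta)}\psi(\beta)G(d\beta)\le C(1+L)$.
\end{lemma}
\pf By convexity, $H^{|u|}\le1+H|u|$ for $|u|\le1$. For $t\ge1$, (P3) and Bernoulli's inequality give
$$\int_{-t}^tH^{\min(1,|u|)}g(u)du\le1+Hs+H(t^s-1)\le(et)^{Hs}=(et)^{1/(4p)}.$$
So the cube $\|\beta\|_\infty\le1$ contributes at most $e^{1/4}$. On the shell $t<\|\beta\|_\infty\le2t$, some coordinate has $|\beta_j|>t$, and then $g(\beta_j)\le st^{s-1}/2$. Integrating this coordinate first shows that the shell contributes at most $pHst^{s-1}L(2et)^{1/4}$. Since $pHs=1/4$ and $s\le1/4$, the sum over $t=1,2,4,\dots$ is at most $CL$.

\begin{lemma}\label{lem5}
Assume (D), and put $\|w\|_*=\|w\|+q^{-1/2}\|w\|_1$. Then $|J_{ij}|\le\delta$ for all $i,j$, and $|w^TJw|\le\delta\|w\|_*^2$ for all $w$. Any $q$ coordinates of $Jw$ have Euclidean norm at most $\delta\|w\|_*$. In particular, at most $q$ coordinates of $Jw$ exceed $\delta q^{-1/2}\|w\|_*$ in absolute value.
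\end{lemma}
\pf By (D), $|w_1^TJw_2|\le\delta\|w_1\|\|w_2\|$ if $w_1$ and $w_2$ each have at most $q$ nonzero entries. Sort the entries of $w$ by decreasing absolute value and cut them into blocks of size $q$. The norm of each block after the first is at most $q^{-1/2}$ times the $\ell_1$ norm of the previous block. So the norms of the blocks add up to at most $\|w\|_*$, and all the assertions follow.

\medskip
In the next three lemmas we assume (T), (D) and \eqref{eq:regime}. Put $v=\beta-\beta^*$, $\xi=X^Te$ and $\ell=2(\log p)^{1/2}$. For a constant $C_1\ge1$ to be chosen below, let
$$\Omega_r=\{\beta:S(\beta)\le r,~\|v\|^2\le C_1r\log p\}.$$

\begin{lemma}\label{lem6}
There are constants $c_1,C_1,C_2$ and an event $\mathcal A$ of probability at least $1-p^{-c}$ on which
\begin{equation}\label{eq:noise}
\|\xi\|_\infty\le\ell,\qquad\sum_j\sup_{|t|\le1}\omega(\xi_j+t)\le1,
\end{equation}
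and on which, for all real $r\in[C_2k,q]$,
\begin{equation}\label{eq:conc}
\Pi(\Omega_r^c)\le p^{-c_1r}\qquad\text{and}\qquad p^{-Cr}\le\frac{d\Pi}{dG}\le p^{Cr}~~\text{on}~\Omega_r.
\end{equation}
\end{lemma}
\pf Each $\xi_j$ is standard normal, so $\mathcal A_0=\{\|\xi\|_\infty\le\ell\}$ has probability at least $1-2/p$. On $\mathcal A_0$, Lemma \ref{lem1} bounds the sum in \eqref{eq:noise} by $Cse^\ell\sum_je^{\xi_j^2/2}$. The expectation of this bound over $\mathcal A_0$ is at most $Cp^{1-\alpha}\ell e^\ell\le p^{-c}$. By Markov's inequality, \eqref{eq:noise} holds with probability at least $1-p^{-c}$.

We have $d\Pi/dG=\Lambda/Z$, where $\Lambda(\beta)=\exp\{\xi^Tv-\|Xv\|^2/2\}$ and $Z=\int\Lambda\,dG$. A change of the mean of $e$ shows that
$$\psi(\beta)=E\{1_{\mathcal A_0}\Lambda(\beta)\}=\Pr(\|\xi+X^TXv\|_\infty\le\ell).$$
Keeping only the $j^{th}$ constraint gives $\int\psi\,d\beta_j\le2\ell$. By Lemma \ref{lem4} and Markov's inequality, we may remove from $\mathcal A_0$ an event of probability at most $C\ell/p$ and assume that
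\begin{equation}\label{eq:mgf}
\int H^{S(\beta)}\Lambda(\beta)G(d\beta)\le p.
\end{equation}
Let $\mathcal A$ be the event on which \eqref{eq:noise} and \eqref{eq:mgf} hold.

Suppose $S(\beta)\le r$ with $k\le r\le q$. At most $2r$ indices have $\beta_j^*\ne0$ or $|\beta_j|>1$. Hence
\begin{equation}\label{eq:cone}
\|v\|_1\le(2r)^{1/2}\|v\|+r,\qquad\|v\|_*\le3\|v\|+r^{1/2}.
\end{equation}
So $|\|Xv\|^2-\|v\|^2|\le\|v\|^2/2+r$ by Lemma \ref{lem5}, and $|\xi^Tv|\le\ell\|v\|_1\le\|v\|^2/8+Cr\log p$. Therefore
\begin{equation}\label{eq:lik}
p^{-Cr}e^{-\|v\|^2}\le\Lambda(\beta)\le p^{Cr}e^{-\|v\|^2/8}.
\end{equation}
We also need two bounds for the prior. If $\beta^0$ has at most $r\ge1$ nonzero entries and $\|\beta^0\|_\infty\le2p^A$, then the set in \eqref{eq:box} satisfies
\begin{equation}\label{eq:mass}
G(B(\beta^0))\ge(1-ps)\,g(3p^A)^r\ge p^{-Cr},
\end{equation}
because $g(w)\ge M^{-1}w^{-A}$ for $w\ge1$. Since $g\le s/2$ outside $[-1,1]$,
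\begin{equation}\label{eq:gauss}
\int e^{-\|v\|^2/16}dG\le(1+Cs)^p\le2.
\end{equation}

On $B(\beta^*)$, both $S(\beta)$ and $\|v\|^2$ are at most $2k$. Thus $Z\ge p^{-Ck}$ by \eqref{eq:lik} and \eqref{eq:mass}. Now \eqref{eq:mgf}, \eqref{eq:lik} and \eqref{eq:gauss} give
$$\Pi(\Omega_r^c)\le p^{Ck}H^{-r}+p^{Cr-C_1r/16},$$
where $C$ does not depend on $C_1$. For large $C_1$ and $C_2$, this proves the first part of \eqref{eq:conc}. Taking $r=C_2k$, we get $Z\le2\int_{\Omega_r}\Lambda\,dG\le p^{Ck}$. The second part now follows from \eqref{eq:lik}.

\medskip
From here to the end of the proof of Theorem \ref{thm2}, we fix data in $\mathcal A$, and expectations refer to the posterior. The operators $\Delta_jf=f-E(f|\beta_{-j})$ are orthogonal projections in $L^2(\Pi)$. Put
$$\mathcal L=\sum_j\Delta_j,\qquad\mathcal E(f)=E(f\mathcal Lf)=\sum_j\|\Delta_jf\|_2^2.$$

\begin{lemma}\label{lem7}
If $0\le f\le1$, then $\|\mathcal Lf\|_2^2\ge\mathcal E(f)/2-2p^{2-c_1q}$.
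\end{lemma}
\pf The law of $\beta_j$ given $\beta_{-j}$ is $\nu_{z_j}$, where
\begin{equation}\label{eq:field}
z_j=\beta_j+X_j^T(y-X\beta)=\beta_j^*+\xi_j-(Jv)_j.
\end{equation}
Put $\theta_j=E(\beta_j\Delta_jf|\beta_{-j})$ and $d_j=E((\Delta_jf)^2|\beta_{-j})$. Then $\theta_j^2\le m'(z_j)d_j$.

Fix $i\ne j$ and condition on the other $p-2$ coordinates. These determine $\zeta_i=z_i+J_{ij}\beta_j$ and $\zeta_j=z_j+J_{ij}\beta_i$. The pair $(\beta_i,\beta_j)$ has density proportional to $e^{-J_{ij}\beta_i\beta_j}$ with respect to $\nu_{\zeta_i}\times\nu_{\zeta_j}$. Since $|J_{ij}|V\le\delta V\le1/2$, the contraction principle gives a unique solution of
$$z_{ij}=\zeta_i-J_{ij}m(z_{ji}),\qquad z_{ji}=\zeta_j-J_{ij}m(z_{ij}),$$
and it is a continuous function of $(\zeta_i,\zeta_j)$. The variables $U_1=\beta_i-m(z_{ij})$ and $U_2=\beta_j-m(z_{ji})$ have the law in Lemma \ref{lem3}, with parameters $z_{ij}$, $z_{ji}$ and $\tau=J_{ij}$. Apply that lemma and bound twice the product in its error term using
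$$2\{\omega(z_{ij})\omega(z_{ji})\}^{1/2}\|\phi_1\|_2\|\phi_2\|_2\le\omega(z_{ji})\|\phi_1\|_2^2+\omega(z_{ij})\|\phi_2\|_2^2.$$
Taking expectations and summing over $i\ne j$, we obtain
\begin{equation}\label{eq:bochner}
\|\mathcal Lf\|_2^2\ge\mathcal E(f)+E(\theta^TJ\theta)-CV^2E\Big[\sum_i(\Delta_if)^2\sum_{j\ne i}J_{ij}^2\,\omega(z_{ji})\Big].
\end{equation}

We now bound the two integrands at a point $\beta\in\Omega_q$. By \eqref{eq:cone} and Lemma \ref{lem5}, $\|v\|_*$ and $\|Xv\|$ are at most $C(q\log p)^{1/2}$. So by \eqref{eq:field} and Lemma \ref{lem5}, for all but $k+q\le2q$ indices $j$,
\begin{equation}\label{eq:near1}
|z_j-\xi_j|\le C\delta(\log p)^{1/2}\le1/2.
\end{equation}
For every $i$, \eqref{eq:field} and Lemma \ref{lem1} also give
$$|\beta_i-m(z_i)|\le\ell+\|Xv\|+V^{1/2}\le C(q\log p)^{1/2}.$$
For the pair $(i,j)$ we have $z_{ij}-z_i=J_{ij}U_2$ and $z_{ji}-z_j=J_{ij}U_1$. Hence
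$$|U_1|\le|\beta_i-m(z_i)|+|U_2|/2,\qquad|U_2|\le|\beta_j-m(z_j)|+|U_1|/2,$$
and so $|U_1|\le C(q\log p)^{1/2}$. Apply Lemma \ref{lem5} to the $i^{th}$ unit vector. It shows that any $q$ of the numbers $J_{ij}^2$ add up to at most $4\delta^2$, and that $|J_{ij}|\le2\delta q^{-1/2}$ for all but $q$ indices $j$. For the indices satisfying the latter bound,
\begin{equation}\label{eq:near2}
|z_{ji}-z_j|\le C\delta(\log p)^{1/2}\le1/2.
\end{equation}
Use $\omega\le1$ for the exceptional indices in \eqref{eq:near1} and \eqref{eq:near2}, and \eqref{eq:noise} for the others. This gives
$$\sum_j\omega(z_j)\le3q,\qquad\sum_{j\ne i}J_{ij}^2\,\omega(z_{ji})\le13\delta^2\quad\text{for every}~i.$$
By Lemma \ref{lem1}, $\|\theta\|^2\le V\sum_jd_j$ and
$$\|\theta\|_1^2\le\Big(\sum_jm'(z_j)\Big)\Big(\sum_jd_j\Big)\le12qV\sum_jd_j.$$
Thus $|\theta^TJ\theta|\le26\delta V\sum_jd_j$ by Lemma \ref{lem5}.

It follows that the contribution of $\Omega_q$ to the last two terms of \eqref{eq:bochner} is at most $(26\delta V+C\delta^2V^2)\mathcal E(f)$ in absolute value. This is at most $\mathcal E(f)/2$ if the constant $c$ in \eqref{eq:regime} is small. Outside $\Omega_q$ we use only $|\Delta_jf|\le1$, $\theta_j^2\le V$, $|J_{ij}|\le\delta$ and $\omega\le1$. Its contribution is then at most $(\delta V+C\delta^2V^2)p^2\Pi(\Omega_q^c)\le2p^{2-c_1q}$.

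\begin{lemma}\label{lem8}
If $0\le f\le1$, then $\Var f\le3\mathcal E(f)+p^{-cq}$.
\end{lemma}
\pf Lemma \ref{lem7} by itself does not exclude well separated modes. We exclude them by first proving the crude inequality
\begin{equation}\label{eq:crude}
\Var f\le p^{C_3r}\mathcal E(f)+p^{-c_1r}\quad\text{for}~C_2k\le r\le q/2.
\end{equation}
Let $Q$ be the product probability measure proportional to $e^{-\|v\|^2/16}G(d\beta)$. By \eqref{eq:mass} and \eqref{eq:gauss}, its normalizing constant lies in $[p^{-Ck},2]$. Thus $p^{-Cr}\le d\Pi/dQ\le p^{Cr}$ on $\Omega_{2r}$, by \eqref{eq:conc}.

Let $\beta$ and $\beta'$ be independent with law $Q$. Form $\beta^{(j)}$ from the first $j$ coordinates of $\beta'$ and the remaining coordinates of $\beta$. Each $\beta^{(j)}$ has law $Q$, and it lies in $\Omega_{2r}$ if $\beta,\beta'\in\Omega_r$. Since $\beta^{(j)}$ and $\beta^{(j-1)}$ differ only in coordinate $j$,
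$$f(\beta')-f(\beta)=\sum_j\{\Delta_jf(\beta^{(j)})-\Delta_jf(\beta^{(j-1)})\}.$$
By the Cauchy-Schwarz inequality,
$$\int_{\Omega_r}\int_{\Omega_r}\{f(\beta')-f(\beta)\}^2dQ\,dQ\le4p\sum_j\int_{\Omega_{2r}}(\Delta_jf)^2dQ.$$
Replacing $Q$ by $\Pi$ on both sides costs a factor $p^{Cr}$. In the formula $\Var f=\frac12\iint\{f(\beta')-f(\beta)\}^2d\Pi\,d\Pi$, the pairs outside $\Omega_r\times\Omega_r$ contribute at most $\Pi(\Omega_r^c)$. This proves \eqref{eq:crude}.

Now let $f_t=e^{-t\mathcal L}f$. As $-\mathcal L$ is a bounded Markov generator, $0\le f_t\le1$. With $\epsilon=4p^{2-c_1q}$, Lemma \ref{lem7} gives
$$\frac{d}{dt}\mathcal E(f_t)=-2\|\mathcal Lf_t\|_2^2\le-\mathcal E(f_t)+\epsilon,$$
so that $\mathcal E(f_t)\le e^{-t}\mathcal E(f)+\epsilon$. Take $r=q\min\{1/2,c_1/(2C_3)\}$, which is at least $C_2k$ by \eqref{eq:regime}, and take $t=C_3r\log p$. Applying \eqref{eq:crude} to $f_t$, we get
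$$\Var f=2\int_0^t\mathcal E(f_u)du+\Var f_t\le3\mathcal E(f)+(2t+e^t)\epsilon+p^{-c_1r}.$$
Finally, $(2t+e^t)\epsilon\le12p^{2-c_1q/2}$. Since $q\ge C$, the lemma follows.

\head{Proof of Proposition \ref{prop1}}
For (i), take $\alpha=\kappa$ and $A=\kappa+1$. Then $g(u)=s|u|^{s-1}/2$, and the three conditions hold with $M=2/s$.

In the other two cases, constants may depend on $a$ and $\kappa$. For (ii), $g(u)$ is a constant of order $b^a$ times $(2b+u^2)^{-a-1/2}$. So (P1) holds for $A\ge2a+1$. The ratio $\int_{-u}^ug/\{ug(u)\}$ is bounded for $u\le b^{1/2}$, and it is $O(b^{-a})$ for $b^{1/2}\le u\le1$. Also $\int_{-1}^1|u|g(u)du=O(b^{\min(a,1/2)}\log p)$, and $ug(u)=O(b^a)$ for $u\ge1$. Hence (P) holds with any $\alpha\in(1,\kappa\min(a,1/2))$ and a large enough $A$.

For (iii), put $\tau=p^{-\kappa}$. Then
$$u^2g(u)\propto\int_0^\infty e^{-t/2}(1+\tau^2t/u^2)^{-1}dt,$$
which increases in $u>0$ and gives (P1). The density $g(u)$ lies between two constant multiples of $\tau^{-1}\log(1+\tau^2/u^2)$ \citep[Theorem 1]{cps}. So the ratio above is bounded for $u\le\tau$, and it is $O(1/\tau)$ for $\tau\le u\le1$. Also $\int_{-1}^1|u|g(u)du=O(\tau\log p)$, and $ug(u)=O(\tau)$ for $u\ge1$. Hence (P) holds with any $\alpha\in(1,\kappa)$ and $A=\kappa+1$.

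\head{Proof of Theorem \ref{thm1}}
The columns of $X$ have unit length, so $\psi(\beta)=e^{-\|y-X\beta\|^2/2}$ satisfies the assumption of Lemma \ref{lem4} with $L=(2\pi)^{1/2}$. This proves (i). Part (ii) is \eqref{eq:conc} with $r=C_2k$.

\head{Proof of Theorem \ref{thm2}}
Under the joint posterior of $(\beta,\lambda)$ we have $Pf=E\{E(f|\lambda)|\beta\}$. Thus $P$ is self-adjoint on $L^2(\Pi)$ with spectrum in $[0,1]$, and $E\{f(I-P)f\}=E\Var(f|\lambda)$. Given $\beta_{-j}$, the pair $(\beta_j,\lambda_j)$ is independent of $\lambda_{-j}$ and has the law in Lemma \ref{lem2} with $z=z_j$. So for every $j$,
$$E\Var(f|\lambda)\ge E\Var(f|\lambda,\beta_{-j})\ge cM^{-2}\|\Delta_jf\|_2^2.$$
Sum over $j$ and use Lemma \ref{lem8}. With $t_0=CpM^2$, we obtain
$$\Var f\le t_0E\{f(I-P)f\}+p^{-cq}\quad\text{for}~0\le f\le1.$$
Since $P^2\le P$, we have $\Var(Pf)\le\Var f-E\{f(I-P)f\}$. Therefore
$$\Var(Pf)-p^{-cq}\le(1-1/t_0)(\Var f-p^{-cq}).$$
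As $0\le Pf\le1$, this can be iterated to give $\Var(P^tf)\le e^{-t/t_0}+p^{-cq}$. Take $f=N^{-1}d\mu/d\Pi$. By reversibility, $\mu P^t$ has density $NP^tf$ with respect to $\Pi$. Hence $\|\mu P^t-\Pi\|_{TV}\le N\{\Var(P^tf)\}^{1/2}$, which proves (i).

For (ii), at most $r$ entries of $\tilde\beta$ outside the support of $\beta^*$ survive the thresholding. So $\beta^0$ has at most $2r$ nonzero entries. Thresholding can increase the error only on the support of $\beta^*$, and there by at most $(\log p)^{1/2}$ per entry. Thus $\|\beta^0-\beta^*\|\le2(r\log p)^{1/2}$, and in particular $\|\beta^0\|_\infty\le2p^A$. It follows that $B(\beta^0)\subset\Omega_{r'}$ for some $r'=Cr\in[C_2k,q]$. By \eqref{eq:conc} and \eqref{eq:mass}, $d\mu/d\Pi\le p^{Cr}$. Substituting this in (i), and taking the constant in $r\le cq$ small, proves (ii).

Part (iii) is the standard LASSO argument. Let $w$ be the error of a minimizer, and let $T$ be the support of $\beta^*$. Comparing the objective with its value at $\beta^*$ and using $\|\xi\|_\infty\le\ell$ gives
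$$\|Xw\|^2/2\le3\ell\|w_T\|_1-\ell\|w_{T^c}\|_1.$$
So $\|w\|_1\le4k^{1/2}\|w\|$, and then $\|Xw\|^2\ge\|w\|^2/2$ by Lemma \ref{lem5}. Hence $\|w\|\le12\ell k^{1/2}$, that is, $\|w\|^2\le576k\log p$.

\head{Proof of Theorem \ref{thm3}}
Put $d=\lfloor\log p/(2\log\log p)\rfloor$ and $\gamma=1+\delta/d$. Let the first columns of $X$ form $\lfloor k/d\rfloor$ mutually orthogonal blocks of size $d$, each with Gram matrix
$$\Sigma=\gamma I-(\delta/d)\mathbf 1\mathbf 1^T.$$
This matrix has unit diagonal and eigenvalues in $[1-\delta,1+\delta]$. By Remark \ref{rem1}, the other columns can be chosen in the orthogonal complement of these so that (D) holds.

We have $p^{-A}u^{-A}\le g(u)\le s/2$ for $u\ge1$. By continuity there is $L>1$ with $g(L)e^{\gamma L^2/2}=1$, and it satisfies $c\log p\le L^2\le C\log p$. Set $\beta_j^*=(\gamma-\delta/2)L/(\gamma-\delta)$ on the blocks and $\beta_j^*=0$ elsewhere. Then (T) holds.

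The parts of $\xi=X^Te$ on the different blocks are independent $N(0,\Sigma)$ vectors. Each lies in $[-1/L,1/L]^d$ with probability at least $(c/L)^d\ge p^{-1/3}$. So with probability at least $1-1/p$, this happens for some block. Fix such a block, and let $\bar\beta$ be the average of its $d$ coefficients. The posterior density of these coefficients is proportional to
\begin{equation}\label{eq:block}
\exp\Big\{\frac{\delta d}{2}(\bar\beta-L/2)^2\Big\}\prod_jh_j(\beta_j),
\end{equation}
where
$$h_j(u)=g(u)e^{-\gamma u^2/2+(\gamma L+\xi_j)u}=\frac{g(u)}{g(L)}e^{-\gamma(u-L)^2/2+\xi_ju}.$$
The first expression for $h_j$ and (P3) give $e^{-1}\le\int_{-1}^1h_j\le1+se^{3L}\le2$. The second gives $\int_{L-1}^Lh_j\ge e^{-2}$. Together with \eqref{eq:ratio}, it also gives
$$h_j(u)\le(1+|u-L|)^Ae^{-(u-L)^2/2+|u-L|+1}\quad\text{for}~|u|\ge1.$$
Hence $\int h_j\le C$ and $\int h_j(u)e^{\delta(u-L/2)^2/2}du\le Ce^{\delta L^2}$.

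Put $\Gamma=\delta dL^2$, and note that $\delta L^2$ exceeds a large constant. The function \eqref{eq:block} then has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Its integral over each of $\{\bar\beta<L/2\}$ and $\{\bar\beta>L/2\}$ is at least $e^{-2d}e^{\delta d(L/2-1)^2/2}\ge e^{\Gamma/10}$.
\item Its integral over $\{|\bar\beta-L/2|\le L/4\}$ is at most $C^de^{\Gamma/32}\le e^{\Gamma/20}$.
\item Its total integral is at most $C^de^\Gamma\le e^{2\Gamma}$, because $d(\bar\beta-L/2)^2\le\sum_j(\beta_j-L/2)^2$.
\end{enumerate}
Let $B$ be the half space in (a) with the smaller posterior probability, and let $\mu=\Pi(\cdot|B)$. Then $e^{-2\Gamma}\le\Pi(B)\le1/2$, and $d\mu/d\Pi\le e^{2\Gamma}\le p^k$.

Let $\beta$ and $\beta'$ be successive states of the stationary chain. Given the intermediate $\lambda$, they are independent with the same normal law, whose covariance on the block is at most $\Sigma^{-1}\le2I$. Thus $\Pr(|\bar\beta-\bar\beta'|\ge L/4)\le2e^{-dL^2/128}$. To leave $B$, the chain must either start in the set in (b) or change $\bar\beta$ by at least $L/4$. Since $\delta\le1/300$,
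$$\frac{\Pr(\beta\in B,\beta'\notin B)}{\Pi(B)}\le e^{-\Gamma/20}+2e^{2\Gamma-dL^2/128}\le3e^{-\Gamma/20}.$$
A union bound for the stationary chain, conditioned on starting in $B$, now gives $\mu P^t(B^c)\le3te^{-\Gamma/20}$. Hence $\|\mu P^t-\Pi\|_{TV}\ge1/4$ for $t\le e^{\Gamma/20}/12$. As $\Gamma\ge c\delta\log^2p/\log\log p$, the theorem follows.

\end{document}
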